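# Instance-Wise Competitive Verification of Unknown Dynamical Systems via Gaussian Process Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a data-driven verifier fails to certify a system, either the data or the verifier may be at fault. We study this question for deterministic discrete-time systems with a known reproducing kernel Hilbert space (RKHS) norm bound and sub-Gaussian measurement noise. We construct a finite abstraction that is sound for all linear temporal logic formulas with confidence $1-\delta$, and we prove a converse. If certification fails, then a system that is close to the true one on the data, and obeys twice the norm bound, violates the formula up to the grid resolution. For inputs independent of the noise and formulas of horizon $K$, the squared distance is at most linear in $K$ and logarithmic in the number of cells, for every continuous kernel. This dependence is sharp in the worst case. Consequently, in dimension $n$, $\tilde O(nK)$ repetitions of the inputs match any verifier that is sound on this enlarged class, even one designed for the true system. For adaptive sampling from a finite input set, the factor is $\tilde O(nK^2)$ at a fixed ratio of norm bound to noise level, against verifiers sound for four times the norm bound. A factor of order $K$ is necessary in both settings. The guarantees concern data only: the abstraction can be exponentially large.

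## I. Introduction

Certifying an autonomous system whose dynamics are unknown requires experiments, and these are often the most expensive part of the process. A verifier should therefore rarely certify a faulty system, and it should not ask for much more data than the system at hand requires.

Skovbekk, Laurenti, Frew, and Lahijanian [1] address the first requirement. They learn the dynamics by Gaussian process (GP) regression and abstract them as an interval Markov decision process (IMDP). Their main result [1, Thm. 2] states that the satisfaction bounds computed on the IMDP hold for the unknown system. It does not say when these bounds are informative, and the construction loses information in two places. Its error bars grow with the information gain of the kernel, which can be polynomial in the size of the dataset. Moreover, the IMDP adversary selects a new model error at every step, although the unknown function never changes.

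This article strengthens that correctness theorem to a two-sided one. A counterexample to a formula of horizon $K$ evaluates the dynamics at no more than $K$ points. We test those evaluations jointly under the GP posterior. A path that passes the test can then be realized by a single function that is close to the true dynamics on the data, and such a function is an obstacle for other verifiers too.

The contributions are:

1. a finite abstraction with a soundness guarantee and a quantitative converse, which for bounded horizons and noise-independent inputs involves no information gain (Theorem 1);
2. a resulting comparison with other sound verifiers on each individual system, with factor $\tilde O(nK)$ for horizon $K$, or a polylogarithmic factor for any horizon under the squared-exponential kernel (Corollary 1);
3. a sampling algorithm that competes with adaptive verifiers on a finite input set (Theorem 2); and
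4. examples in which per-step error bounds need arbitrarily more data than our method, and in which the dependence on $K$ cannot be removed (Propositions 4 and 5).

The comparisons require the competitor to be sound on a larger class: the norm bound is doubled (quadrupled in Theorem 2), and disturbances as large as the grid resolution are allowed. For Until formulas over open regions, Corollary 1(b) removes the disturbances. The notation $\tilde O$ hides logarithmic factors and, for Theorem 2, the ratio of norm bound to noise level. Unlike the IMDP of [1], our abstraction is not of polynomial size.

### A. Related Work

The classical RKHS error bounds [2]–[4] scale with the information gain. For inputs independent of the noise, separating bias from noise avoids this factor, both pointwise [5], [6] and uniformly [7]. Proposition 3 uses the same separation for several evaluations at once. Abstractions such as [8] use an error bound as a tube from which each step is chosen independently. Proposition 4 gives a limitation of this approach, whichever valid bound is used.

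Completeness up to small disturbances was proved for known systems by Liu [9], and we adopt that type of tolerance. For unknown stochastic systems, Gracia and Lahijanian [10] and Zhang and Soudjani [11] prove convergence as data and partitions are refined. Worst-case sample lower bounds for exploring RKHS dynamics appear in [15]. These results do not compare verifiers on the same system.

That GP errors are correlated along a trajectory is emphasized in [12], [13]. The closest method is that of Prajapat et al. [14], who obtain sound reachable sets by sampling entire functions from the posterior. They bound the number of posterior samples, whereas we bound the number of measurements relative to what the instance requires.

Our benchmark, the distance to the nearest system with a different answer, goes back to Chernoff [16]. Non-asymptotic treatments such as [17], [18] have additional terms that depend on the number of arms or on the complexity of the model class. Our unbounded-horizon bound has such a term as well and rests on the standard confidence ellipsoid. The bounded-horizon bounds, to our knowledge, are the first instance-wise guarantees for this problem that are free of the complexity of the kernel.

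The sampling algorithm draws on counterexample-guided refinement [21], elimination by experimental design [19], [20], and determinant potentials [3]. Comparing an algorithm with the cheapest certificate for each instance is an idea from [22]. The lower bounds use the second-moment method [23] and soft covering [24].

## II. Problem Formulation

As in [1], the system is

$$
\mathbf x(k+1)=f(\mathbf x(k),\mathbf a(k)),\qquad \mathbf y(k)=\mathbf x(k)+\mathbf v(k), \tag{1}
$$

where $\mathbf x(k)\in\mathbb R^n$, the action $\mathbf a(k)$ lies in a finite set $A$, and $f$ is unknown. We study (1) on a compact set $X\subset\mathbb R^n$. Distances between states are measured in $\|\cdot\|_\infty$.

### A. Probability Measure

The dataset $D$ consists of inputs $z_t\in X\times A$ and outputs $y_t=f(z_t)+v_t$, for $t=1,\dots,d$. Each component $v_t^{(i)}$ is $R$-sub-Gaussian given the past, with $R>0$ known. Except where adaptive inputs are mentioned, the inputs are fixed. Inputs drawn independently of the noise are covered by conditioning.

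At run time, a strategy $\pi$ chooses actions from past measurements. We write $\mathrm P(\omega\models\psi\mid x,\pi)$ for the probability, over the run-time noise, that the trajectory from $x$ satisfies $\psi$. Every action sequence is a strategy, so for fixed $f$ the minimum and maximum of this probability over $\pi$ are each $0$ or $1$. The remaining uncertainty comes from $D$. Whereas [1] folds it into the transition probabilities, we express it by a confidence parameter. Throughout,

$$
0<\delta\le 1/8,\qquad \Lambda=\log\frac1{4\delta}\ \ge\ \frac13\log\frac1\delta .
$$

### B. Continuity Assumption

Let $\kappa$ be a continuous positive semidefinite kernel on $X\times A$ with $\kappa(z,z)\le1$ and RKHS $\mathcal H$. Let $\mathcal F(b)$ be the set of maps $g:X\times A\to\mathbb R^n$ whose components satisfy $\|g^{(i)}\|_\kappa\le b$.

**Assumption 1.** $f\in\mathcal F(B)$ for a known $B>0$.

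After normalizing its kernel $\kappa_0$, [1, Assumption 1] implies ours with $\kappa=\kappa_0(x,x')\mathbf 1\{a=a'\}$ and $B=\sqrt{|A|}\max_iB_i$.

**Remark 1.** We do not use [1, Prop. 2], which bounds the RKHS norm by a fixed multiple of the supremum norm. That bound fails for the kernel $e^{-(x-x')^2/2}$ on $[-1,1]$: the functions $x^ke^{-x^2/2}/\sqrt{k!}$ have norm one [25] and tend to zero uniformly.

### C. Specifications

States in $X$ are labelled by sets of atomic propositions. A trajectory stops when it leaves $X$, and its trace then repeats a reserved letter $\mathsf{out}$. A specification $\psi$ is a linear temporal logic (LTL) formula on traces [26]. This includes the Next, Bounded-Until, and Until path formulas of [1] with propositional arguments.

We say that $\psi$ has *horizon* $K\ge1$ if its truth depends only on positions $0,\dots,K$. Every formula has horizon $\infty$.

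### D. Problem Statement

Fix a formula $\psi$ and a compact initial set $X_0\subseteq X$.

**Definition 1 (Bad systems).** An *$\eta$-trajectory* of $g$ is a state-action sequence starting in $X$ such that $\|x_{k+1}-g(x_k,a_k)\|_\infty\le\eta$ until it leaves $X$. The set $\mathcal B(b,\eta)$ consists of all $g\in\mathcal F(b)$ having an $\eta$-trajectory that starts within $\eta$ of $X_0$ and violates $\psi$.

**Definition 2 (Sound verifier).** A *verifier* is a possibly randomized procedure that reads data and then certifies or abstains. It is *$(b,\eta,\delta)$-sound* if, for every $g\in\mathcal B(b,\eta)$, it certifies with probability at most $\delta$ on data generated by $g$.

Competing verifiers are always evaluated under independent $\mathcal N(0,R^2I)$ noise. They may use unlimited computation and may be designed with knowledge of $f$. The guarantees for our methods hold for all noise allowed in Section II-A.

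**Problem 1.** Without knowing $f$, construct a verifier whose certificates are correct with confidence $1-\delta$, and bound its data requirement in terms of that of the best sound verifier for $f$.

## III. Preliminaries

### A. Gaussian Process Regression

For $h\in\mathcal H$ and $\lambda>0$, let

$$
\|h\|_D^2=\sum_{t=1}^d h(z_t)^2,\qquad \|h\|_\lambda^2=\|h\|_D^2+\lambda\|h\|_\kappa^2 .
$$

For vector-valued maps, $\|\cdot\|_D^2$ is summed over the components. Let $G$ be the Gram matrix of the inputs, $k(z)=(\kappa(z,z_t))_t$, and $d_{\rm eff}(\lambda)=\operatorname{tr}G(G+\lambda I)^{-1}$. GP regression with noise parameter $\lambda$ has mean and covariance

$$
\mu_\lambda^{(i)}(z)=k(z)^\top(G+\lambda I)^{-1}y^{(i)},\qquad
\kappa_\lambda(z,z')=\kappa(z,z')-k(z)^\top(G+\lambda I)^{-1}k(z').
$$

The reproducing kernel of $(\mathcal H,\|\cdot\|_\lambda)$ is $\kappa_\lambda/\lambda$. Hence, for a finite set $S$ of inputs with posterior covariance matrix $\Sigma_S$, and $r\in\mathbb R^S$,

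$$
\|r\|_{S,\lambda}^2:=\min\{\|h\|_\lambda^2:h|_S=r\}=\lambda\,r^\top\Sigma_S^{+}r . \tag{2}
$$

The value is $\infty$ if $r$ is outside the range of $\Sigma_S$. We apply (2) to a function by restricting it to $S$, so that $\|h\|_{S,\lambda}\le\|h\|_\lambda$.

Let $f_\lambda$ be the mean obtained from noise-free outputs, and put $\xi_\lambda=\mu_\lambda-f_\lambda$. The normal equations give

$$
\langle\xi_\lambda^{(i)},h\rangle_\lambda=\sum_t v_t^{(i)}h(z_t)\qquad(h\in\mathcal H). \tag{3}
$$

Completing the square shows that, for a constant $J_i\ge0$ and all $h\in\mathcal H$,

$$
\|h-f^{(i)}\|_D^2+\lambda\|h\|_\kappa^2=J_i+\|h-f_\lambda^{(i)}\|_\lambda^2 . \tag{4}
$$

The choice $h=f^{(i)}$ yields

$$
J_i+\|f^{(i)}-f_\lambda^{(i)}\|_\lambda^2\le\lambda B^2 . \tag{5}
$$

### B. Error Quantification

We use two known facts. The first applies to each noise vector $v^{(i)}\in\mathbb R^d$.

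**Proposition 1** (from [27, Thm. 2.1]). Suppose $\mathbb E e^{a^\top v}\le e^{R^2\|a\|_2^2/2}$ for all $a$, and let $0\preceq W\preceq I$. For every $t>0$,

$$
\Pr\Big(\sqrt{v^\top Wv}>R\big(\sqrt{\operatorname{tr}W}+\sqrt{2t}\big)\Big)\le e^{-t}.
$$

**Proposition 2** (Change of measure). Suppose a verifier uses $N$ fixed or adaptively chosen inputs under Gaussian noise. If it certifies $f$ with probability $p\ge1/2$ and $g$ with probability $p'\le\delta$, then

$$
\mathbb E_f\sum_{t=1}^N\|f(z_t)-g(z_t)\|_2^2\ge R^2\Lambda .
$$

*Proof.* By the chain rule, the left side is $2R^2$ times the Kullback–Leibler divergence between the two data laws. By data processing, this divergence is at least $p\log(1/p')-\log2\ge\Lambda/2$. ∎

## IV. Abstraction with Memory

### A. Cells and Transitions

Let $Q$ be a finite partition of $X$ into cells on which the labels are constant, chosen independently of the outputs. Pick a point $c_q$ in each cell and set

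$$
Z=\{(c_q,a):q\in Q,\ a\in A\},\qquad q_{\rm out}=\mathbb R^n\setminus X .
$$

Let $\tau>0$ bound the cell diameters. Define

$$
\theta=\sup_{q\in Q,\ x\in q,\ a\in A}\|\kappa(\cdot,(x,a))-\kappa(\cdot,(c_q,a))\|_\kappa,\qquad \eta=B\theta+\tau .
$$

From now on $\eta$ denotes this *resolution*. It tends to zero with $\tau$ because $\kappa$ is continuous.

A *transition* is a triple $(q,a,q')\in Q\times A\times(Q\cup\{q_{\rm out}\})$. A *cell path* is a sequence of consecutive transitions that is infinite or ends in $q_{\rm out}$. The *support* of a set $E$ of transitions is $S(E)=\{(c_q,a):(q,a,q')\in E\}$. A map $g$ defined on $S(E)$ *realizes* $E$ if

$$
\operatorname{dist}(g(c_q,a),q')\le B\theta\qquad\text{for all }(q,a,q')\in E .
$$

**Lemma 1.** (a) The map $f$ realizes the transitions of each of its trajectories.

(b) If $g:X\times A\to\mathbb R^n$ realizes the first $K\le\infty$ transitions of a cell path from $q_0$, then $g$ has an $\eta$-trajectory from $c_{q_0}$ with the same trace as the path up to position $K$.

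*Proof.* (a) The reproducing property gives $\|f(x,a)-f(c_q,a)\|_\infty\le B\theta$ for $x\in q$.

(b) Use the actions of the path and the points $x_k=c_{q_k}$. Each step has error at most $B\theta+\tau$. For a transition to $q_{\rm out}$, choose a point outside $X$ within $\eta$ of the image, which exists because $B\theta<\eta$. After step $K$, follow $g$ exactly. ∎

### B. Joint Transition Bounds

Let $\rho_\infty$ be the positive solution of

$$
\rho=\sqrt{d_{\rm eff}(9R^2\rho^2/B^2)}+\sqrt{2\log(2n/\delta)} . \tag{6}
$$

It exists and is unique because the right side is positive, bounded, continuous, and nonincreasing in $\rho$. It does not depend on $Q$. For integers $\ell\ge1$, put

$$
s_\ell=\sqrt\ell+\sqrt{2\ell\log(2|Z|)+2\log(2n/\delta)},\qquad \rho_\ell=\min\{s_\ell,\rho_\infty\}.
$$

For $\ell\le\infty$, let $\lambda_\ell=9R^2\rho_\ell^2/B^2$. The sequence $\rho_\ell$ is nondecreasing and $\lambda_\infty\ge R^2/B^2$. For every $K\le\infty$,

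$$
\rho_K^2\le\min\big\{7K\log(2|Z|),\ 2d_{\rm eff}(R^2/B^2)\big\}+4\log(2n/\delta). \tag{7}
$$

**Proposition 3.** With probability at least $1-\delta$, every nonempty $S\subseteq Z$ and every $i$ satisfy

$$
\|\xi_{\lambda_\ell}^{(i)}\|_{S,\lambda_\ell}\le R\rho_\ell,\qquad\text{where }\ell=|S|.
$$

The proof is in the Appendix.

**Definition 3 (Plausibility).** Let $E$ be a nonempty set of transitions, $S=S(E)$, and $\ell=|S|$. We call $E$ *plausible* if it is realized by some $u:S\to\mathbb R^n$ with

$$
\|u^{(i)}-\mu_{\lambda_\ell}^{(i)}\|_{S,\lambda_\ell}\le4R\rho_\ell\qquad(i=1,\dots,n). \tag{8}
$$

By (2), condition (8) describes the posterior ellipsoid of Mahalanobis radius $4B/3$. The size of the support enters only through the noise parameter of the regression.

**Definition 4 (Abstraction).** The finite transition system $\mathcal A$ has states $(q,E)$, labelled as $q$ is. It moves from $(q,E)$ under $a$ to $(q',E\cup\{(q,a,q')\})$ whenever the enlarged set is plausible. States with first entry $q_{\rm out}$ are absorbing.

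## V. Verification

### A. Model Checking

Let $Q^{\rm yes}(\psi)$ be the set of cells $q$ such that all infinite paths of $\mathcal A$ from $(q,\emptyset)$ satisfy $\psi$, and let $Q^{\rm no}(\psi)=Q^{\rm yes}(\neg\psi)$. Standard LTL model checking computes both sets [26]. Our verifier certifies $X_0$ if every cell meeting $X_0$ lies in $Q^{\rm yes}(\psi)$.

When $X$ and the cells are boxes, each plausibility test along a path amounts to at most $2n$ convex feasibility problems, one for each face through which the path may exit. The number of states within $K$ steps can be exponential in $K$, and the total number can be exponential in the number of transitions.

### B. Correctness and Its Converse

**Theorem 1.** Let Assumption 1 hold and let the inputs be fixed. With probability at least $1-\delta$ over $D$, the following hold simultaneously for all LTL formulas $\psi$ and all $q\in Q$.

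(i) For every $x\in q$ and every strategy $\pi$, the probability $\mathrm P(\omega\models\psi\mid x,\pi)$ is $1$ if $q\in Q^{\rm yes}(\psi)$ and $0$ if $q\in Q^{\rm no}(\psi)$.

(ii) If $\psi$ has horizon $K\le\infty$ and $q\notin Q^{\rm yes}(\psi)$, then some $g\in\mathcal F(2B)$ has an $\eta$-trajectory from $c_q$ that violates $\psi$, and

$$
\|g-f\|_D^2\le34\,nR^2\rho_K^2 . \tag{9}
$$

*Proof.* We work on the event of Proposition 3.

(i) Consider any trajectory of $f$ from $x\in q$. Let $E$ be the transition set of a nonempty finite prefix. Write $S=S(E)$, $\rho=\rho_{|S|}$, and $\lambda=\lambda_{|S|}$. By Lemma 1(a), $f$ realizes $E$. By (5),

$$
\|f^{(i)}-\mu_\lambda^{(i)}\|_{S,\lambda}\le\|f^{(i)}-f_\lambda^{(i)}\|_\lambda+\|\xi_\lambda^{(i)}\|_{S,\lambda}\le\sqrt\lambda B+R\rho=4R\rho .
$$

So $E$ is plausible, and the trajectory induces an infinite path of $\mathcal A$ with the same trace. If $q\in Q^{\rm yes}(\psi)$, this trace satisfies $\psi$ for every action sequence, and hence under every strategy. Applying this to $\neg\psi$ gives the second claim.

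(ii) Take a path of $\mathcal A$ from $(q,\emptyset)$ that violates $\psi$. Let $E$ be the set of its transitions in the first $K$ steps. Even for $K=\infty$, this set is attained after finitely many steps, so it is plausible. Define $S,\rho,\lambda$ as above. Then $\rho\le\rho_K$, since $|S|\le K$.

Let $u$ realize $E$ and satisfy (8). Proposition 3 gives $\|u^{(i)}-f_\lambda^{(i)}\|_{S,\lambda}\le5R\rho$. By (2), there is $g^{(i)}\in\mathcal H$ with

$$
g^{(i)}|_S=u^{(i)},\qquad \|g^{(i)}-f_\lambda^{(i)}\|_\lambda\le5R\rho .
$$

Equations (4) and (5) now give

$$
\|g^{(i)}-f^{(i)}\|_D^2+\lambda\|g^{(i)}\|_\kappa^2\le\lambda B^2+25R^2\rho^2=34R^2\rho^2=\tfrac{34}{9}\lambda B^2 .
$$

The second term on the left shows $\|g^{(i)}\|_\kappa<2B$. Summing the first over $i$ gives (9). Finally, $g$ realizes $E$, so Lemma 1(b) provides the violating $\eta$-trajectory. ∎

Part (ii) turns a failure of our verifier into a limitation on other verifiers.

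**Corollary 1.** Let Assumption 1 hold and let $\psi$ have horizon $K\le\infty$. Suppose a verifier $V$ certifies $f$ with probability at least $1/2$ from fixed inputs $z_1,\dots,z_N$. Let $D$ contain each of these inputs $m$ times. Our verifier certifies with probability at least $1-\delta$ in each of the following cases.

(a) $V$ is $(2B,\eta,\delta)$-sound and $m\Lambda>34n\rho_K^2$.

(b) $V$ is $(2B,0,\delta)$-sound, $\psi=\mathfrak p_1\,\mathcal U^{\le K}\mathfrak p_2$ with both regions open in $\mathbb R^n$, $m\Lambda>34n\rho_\infty^2$, and $\eta$ is below a positive threshold that depends on the instance and on $m$.

*Proof.* (a) By Proposition 2, every $g\in\mathcal B(2B,\eta)$ satisfies $\|g-f\|_D^2\ge mR^2\Lambda>34nR^2\rho_K^2$. If a cell $q$ meets $X_0$, then $c_q$ is within $\eta$ of $X_0$. Theorem 1(ii) therefore forces $q\in Q^{\rm yes}(\psi)$.

(b) The same argument applies once every $g\in\mathcal B(2B,\eta)$ satisfies $\|g-f\|_D^2>34nR^2\rho_\infty^2$. If this failed for arbitrarily small $\eta$, Lemma 2 in the Appendix would give $g\in\mathcal B(2B,0)$ with $\|g-f\|_D^2\le34nR^2\rho_\infty^2<mR^2\Lambda$. This contradicts Proposition 2. ∎

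By (7), for finite $K$ the condition in (a) is met with

$$
m=O\!\left(n\,\frac{K\log(2|Z|)+\log(n/\delta)}{\log(1/\delta)}\right),
$$

where the constant is universal. For the squared-exponential kernel used in [1], we have $d_{\rm eff}(\lambda)\le\log\det(I+G/\lambda)=O(\log^{n+1}(d+1))$ at fixed $\lambda$ [2, Thm. 5]. Then $m=O(\log^{n+1}(N+1))$ suffices in (a) and (b) for every horizon, with a constant that depends on $n$, $|A|$, $X$, the kernel, and $B/R$.

**Remark 2 (Adaptively collected datasets).** Theorem 1 also holds when $z_t$ depends on earlier data, with a larger radius. Let $\gamma(\lambda)$ be the maximum of $\log\det(I+G/\lambda)$ over $d$ inputs. Replace every $\rho_\ell$ by the solution of $\rho^2=\gamma(9R^2\rho^2/B^2)+2\log(n/\delta)$. For fixed $\lambda$, the self-normalized inequality [3], [28] gives $\|\xi_\lambda^{(i)}\|_\lambda^2\le R^2(\log\det(I+G/\lambda)+2\log(n/\delta))$ for all $i$, with probability at least $1-\delta$. This replaces Proposition 3, and the rest of the proof is deterministic.

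### C. End-to-End Algorithm with Active Sampling

We now let the verifier choose up to $M$ inputs from a finite set $U\subset X\times A$, which may exclude unsafe experiments. A competitor that knows $f$ also knows where to sample, whereas our algorithm has to find out. Let $\gamma_M$ be the maximum of $\log\det(I+G)$ over $M$ inputs from $U$, and put

$$
\Gamma=\min\{K\log(|Z|(1+M)),\ \gamma_M\},\qquad \beta=8\Gamma+4\log\frac n\delta,\qquad \lambda=\frac{8R^2\beta}{B^2}+32\log(2|U|).
$$

A *candidate* is the set $E$ of transitions in the first $K$ steps of a cell path that starts in a cell meeting $X_0$ and violates $\psi$. Put $S_E=S(E)$ if the first term attains the minimum in $\Gamma$, and $S_E=Z$ otherwise. There are at most $e^\Gamma$ distinct sets $S_E$.

Pooling all adaptive measurements as in Remark 2 would bring back the information gain. Instead, each set $S=S_E$ keeps one linear combination of each batch of measurements. A batch $z_1,\dots,z_b$ and a unit vector $w\in\mathbb R^b$ produce a *record* $(\varphi,Y)$, where

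$$
\varphi(h)=\sum_t w_th(z_t),\qquad Y=\sum_t w_ty_t .
$$

Summing over the records of $S$, define

$$
N_S(h)=\lambda\|h\|_\kappa^2+\sum_\varphi\varphi(h)^2,\qquad P_S(r)=\min\{N_S(h):h|_S=r\}.
$$

Then $P_S$ is a positive definite quadratic form on $V_S=\{h|_S:h\in\mathcal H\}$. A batch is *informative for $S$* if, for some $w$, the new record multiplies $\det P_S$ by at least $3/2$. This can be checked before the batch is measured.

A candidate $E$ is *alive* if some $g\in\mathcal F(B)$ realizes $E$ and fits the records of $S_E$, in the sense that

$$
\sum_{(\varphi,Y)}\big(Y^{(i)}-\varphi(g^{(i)})\big)^2\le R^2\beta\qquad(i=1,\dots,n). \tag{10}
$$

This is a finite-dimensional condition, because it involves only the norms of $g$ and finitely many of its values.

> **Algorithm 1: Counterexample-Guided Sampling and Verification**
>
> 1. Start with no records.
> 2. If no candidate is alive, certify.
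> 3. Choose a shortest batch from $U$ that is informative for $S_E$ for every alive $E$, together with a suitable $w$ for each of these sets. If none fits the remaining budget, abstain.
> 4. Measure the batch, give each of these sets its record, and return to Step 2.

**Theorem 2.** Let Assumption 1 hold and let $\psi$ have horizon $K\le\infty$. With probability at least $1-\delta$, both of the following hold.

(i) If Algorithm 1 certifies, then every trajectory of $f$ from $X_0$ satisfies $\psi$.

(ii) Suppose some $(4B,\eta,\delta)$-sound verifier, sampling adaptively from $U$, certifies $f$ within $N\ge1$ measurements with probability at least $1/2$. Let

$$
b=\left\lfloor\frac{9n\lambda B^2N}{R^2\Lambda}\right\rfloor+1 .
$$

If $M\ge(2.5\Gamma+1)b$, then Algorithm 1 certifies, and its number of measurements is at most

$$
2.5\,\Gamma b=O\!\left(n\Gamma\,\frac{\Gamma+\log(n/\delta)+(B/R)^2\log(2|U|)}{\log(1/\delta)}\;N\right).
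$$

For finite $K$, $\Gamma$ grows at most logarithmically in $M$, so the condition on $M$ holds for all large budgets.

*Proof.* By Lemma 3 in the Appendix, no set receives more than $2.5\Gamma$ records.

*Step 1: $f$ fits all records.* Fix $S$ and $i$. The batch and $w$ are chosen before measuring, so the residual $\zeta=Y^{(i)}-\varphi(f^{(i)})$ is $R$-sub-Gaussian given the earlier rounds. Hence $\mathbb E[e^{\zeta^2/(4R^2)}\mid\text{past}]\le\sqrt2$. The product of $2^{-1/2}e^{\zeta^2/(4R^2)}$ over the records of $S$ is therefore a nonnegative supermartingale starting at $1$.

By Ville's inequality and a union bound over $S$ and $i$, with probability at least $1-\delta$ none of these products reaches $ne^\Gamma/\delta$. On this event,

$$
\sum\zeta^2\le4R^2\big(1.25\,\Gamma\log2+\Gamma+\log(n/\delta)\big)\le R^2\beta ,
$$

so $f$ always satisfies (10). If $f$ has a violating trajectory from $X_0$, its candidate stays alive by Lemma 1(a). This proves (i). We remain on this event for (ii).

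*Step 2: a batch derived from the competitor.* Truncate or pad the competitor to exactly $N$ measurements. Let $\nu(z)$ be the expected fraction that it takes at $z$ under $f$, and write $\|h\|_\nu^2=\sum_z\nu(z)\|h(z)\|_2^2$. Proposition 2 and the choice of $b$ give

$$
b\,\|g-f\|_\nu^2\ge bR^2\Lambda/N>9n\lambda B^2\qquad\text{for all }g\in\mathcal B(4B,\eta). \tag{11}
$$

By Lemma 4 in the Appendix, there are $z_1,\dots,z_b\in U$ such that

$$
\sum_t h(z_t)^2+\lambda\|h\|_\kappa^2\ge\tfrac34\big(b\|h\|_\nu^2+\lambda\|h\|_\kappa^2\big)\qquad(h\in\mathcal H). \tag{12}
$$

We show that in every round this batch is informative for $S=S_E$ whenever $E$ is alive.

*Step 3: a direction in which the batch adds information.* Let $g$ witness that $E$ is alive, and put $r^{(i)}=(g^{(i)}-f^{(i)})|_S$. Both $f$ and $g$ lie in $\mathcal F(B)$ and satisfy (10), so

$$
P_S(r^{(i)})\le4\lambda B^2+4R^2\beta\le4.5\,\lambda B^2 .
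$$

Let $P^\nu(r)=\min\{b\|h\|_\nu^2+\lambda\|h\|_\kappa^2:h|_S=r\}$. Suppose $P^\nu(r^{(i)})\le9\lambda B^2$ for all $i$, with minimizers $h^{(i)}$. Then $\|h^{(i)}\|_\kappa\le3B$, so $\tilde g=f+h$ lies in $\mathcal F(4B)$. It agrees with $g$ on $S$ and therefore realizes $E$. Lemma 1(b) gives $\tilde g\in\mathcal B(4B,\eta)$. But $b\|\tilde g-f\|_\nu^2\le9n\lambda B^2$, contradicting (11).

Thus $P^\nu(r)>9\lambda B^2\ge2P_S(r)$ for some $r=r^{(i)}$. By (12),

$$
P^+(r):=\min\Big\{N_S(h)+\sum_t h(z_t)^2:h|_S=r\Big\}\ge\tfrac34P^\nu(r)>\tfrac32P_S(r).
$$

*Step 4: one record retains this gain.* Let $h^+$ attain $P^+(r)$. Choose a unit vector $w$ of which $(h^+(z_t))_t$ is a multiple. The resulting functional satisfies

$$
\varphi(h^+)\varphi(h)=\sum_t h^+(z_t)h(z_t)\qquad(h\in\mathcal H).
$$

Hence $h^+$ also satisfies the first-order conditions for minimizing the convex function $N_S(h)+\varphi(h)^2$ subject to $h|_S=r$, and the minimum is again $P^+(r)$. The updated form therefore dominates $P_S$ and exceeds $\frac32P_S$ at $r$. Its eigenvalues relative to $P_S$ are all at least $1$, and one exceeds $3/2$. So the batch is informative for $S$.

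*Step 5: counting.* Every batch chosen by the algorithm thus has length at most $b$. Records only accumulate, so a candidate that is alive after $j$ rounds was alive in each of them, and its set has $j$ records. Hence $j\le2.5\Gamma$, and the budget permits another round. The algorithm therefore never abstains. A candidate that is alive at the start of a round has received a record in every round by the end of it, so there are at most $2.5\Gamma$ rounds. ∎

## VI. Case Studies

The following examples are analytical. Both have $n=1$ and Gaussian noise.

### A. Settling to an Equilibrium: Comparison with Error Tubes

Let $X=[-1,1]$, $X_0=\{0\}$, $|A|=1$, $\kappa(x,x')=e^{-(x-x')^2/2}$, $B\ge1$, $\delta=1/12$, and $f=0$. For $\varepsilon\in(0,1)$ and integers $j$, let $\mathfrak p_j$ label $X\cap[j\varepsilon/2,\,j\varepsilon/2+\varepsilon]$. The formula

$$
\psi_\varepsilon=\bigvee_j\Diamond\Box\,\mathfrak p_j
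$$

says that the state eventually stays in one of these intervals.

A *tube verifier* computes sets $C(x)$ such that, for every $g\in\mathcal F(B)$ and $x\in X$, data generated by $g$ give $g(x)\in C(x)$ with probability at least $1-\delta$. It certifies only if all sequences from $X_0$ with $x_{k+1}\in C(x_k)$ satisfy the formula. Any valid pointwise or uniform error bound may be used to define $C$.

**Proposition 4.** (a) There is a fixed list of inputs, independent of $\varepsilon$, from which the verifier of Section V-A certifies $\psi_\varepsilon$ with probability at least $1-\delta$ whenever $\eta\le\varepsilon/10$.

(b) A tube verifier with $d\le R^2/(36\varepsilon^2)$ measurements, even adaptive ones, certifies $\psi_\varepsilon$ with probability at most $1/2$.

*Proof.* (a) Take a uniform grid on $X$, including the endpoints, with spacing $\sigma\le1/(16B)$. Sample each point $m$ times. Since $\|\partial_x^2\kappa(\cdot,x)\|_\kappa=\sqrt3$, every $g\in\mathcal F(2B)$ has $|g''|\le4B$.

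Suppose $|g|\le\sigma/8$ on the grid. The mean value theorem gives $|g'|\le\frac14+4B\sigma\le\frac12$, and then $|g|\le\frac12$, on $X$. So $g$ is a contraction with a fixed point $x^*$. Its $\eta$-trajectories stay in $X$ and satisfy $\limsup_k|x_k-x^*|\le2\eta<\varepsilon/4$. They therefore satisfy $\psi_\varepsilon$.

It follows that every $g\in\mathcal B(2B,\eta)$ has $\|g-f\|_D^2>m\sigma^2/64$. On the other hand, $d_{\rm eff}(\lambda)\le d/\lambda$ and (6) give

$$
\rho_\infty^2\le\frac{2B\sqrt d}{3R}+2\log\frac2\delta,\qquad d=m(1+2/\sigma).
$$

For $m$ large in terms of $B$ and $R$ only, $34R^2\rho_\infty^2<m\sigma^2/64$. Theorem 1(ii) then gives the claim.

(b) Fix $x\in X$ and $e=\pm\varepsilon$. The function $g=e\,\kappa(\cdot,x)$ lies in $\mathcal F(B)$ and satisfies $g(x)=e$ and $|g|\le\varepsilon$. By Pinsker's inequality, the data laws of $f$ and $g$ differ in total variation by at most $\varepsilon\sqrt d/(2R)\le1/12$. Under $f$, therefore, $e\in C(x)$ with probability at least $5/6$.

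With probability at least $1/2$, we then have $\varepsilon\in C(0)$, $-\varepsilon\in C(\varepsilon)$, and $\varepsilon\in C(-\varepsilon)$. In that case the tube contains the violating sequence $0,\varepsilon,-\varepsilon,\varepsilon,\dots$. ∎

### B. Ladder System: Dependence on the Horizon

For $\alpha>0$, let $X$ be the union of the intervals $I_k=[2k\alpha,(2k+1)\alpha]$, $k=0,\dots,K$, and let $X_0=\{0\}$. Let $\kappa$ be $1$ for two inputs with the same interval and action, and $0$ otherwise. Each $g\in\mathcal H$ is constant on each $I_k\times\{a\}$. For $k=1,\dots,K$, write

$$
g=(2k+u_{k,a})\alpha\quad\text{on }I_{k-1}\times\{a\}.
$$

For a binary array $u$, let $f_u$ be this map, set to zero on $I_K$. Take $B=(2K+1)\alpha\sqrt{K|A|}$, so that all $f_u$ lie in $\mathcal F(B)$.

Divide each $I_k$ into $16$ equal cells, so that $\theta=0$ and $\eta=\alpha/16$. Label its first cell $\mathsf{lo}_k$ and its last cell $\mathsf{hi}_k$. If an $\eta$-trajectory moves from $I_{k-1}$ under $a$ to $\mathsf{lo}_k$, then $|u_{k,a}|\le1/8$. If it moves to $\mathsf{hi}_k$, then $|u_{k,a}-1|\le1/8$.

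**Proposition 5.** Let $\delta=1/8$. Each of the following holds for a suitable ladder system and formula of horizon $K$.

(a) For $|A|\ge64K^2$, there are fixed inputs and $f\in\mathcal F(B)$ such that every $g\in\mathcal B(2B,\eta)$ satisfies $\|g-f\|_D^2\ge\frac16R^2K\log|Z|$. Yet every $(B,0,\delta)$-sound verifier certifies $f$ with probability below $1/2$.

(b) For $K\ge10^4$, there are fixed inputs and a family of systems, each of which is certified with probability $1/2$ by some $(4B,\eta,\delta)$-sound verifier. With $\lfloor K/10^4\rfloor$ repetitions of these inputs, every $(B,0,\delta)$-sound verifier certifies some member with probability below $1/2$.

(c) There are $N$ and a family of systems, each of which is certified with probability $1/2$ from $N$ measurements by some $(4B,\eta,\delta)$-sound verifier. An adaptive $(B,0,\delta)$-sound verifier that certifies every member with probability at least $1/2$ needs a budget of at least $KN/13$.

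The proof is in the Appendix. Part (a) shows that the term $K\log|Z|$ in (7) and (9) cannot be improved by more than a constant in general, whatever the verifier. Parts (b) and (c) show that a factor of order $K$ is necessary in Corollary 1 and Theorem 2.

## VII. Conclusion

Testing the transitions of a path jointly gives GP-based verification a converse to its correctness theorem. For bounded horizons, the resulting data requirement is within a kernel-independent factor of that of any verifier that is sound on a moderately enlarged class. For fixed inputs, the linear dependence of this factor on the horizon is optimal.

Three questions remain. For active sampling, our upper bound is quadratic in the horizon and our lower bound is linear. We have not determined whether the enlargement of the norm bound is necessary. Finally, it is open how much of the statistical gain can be retained in polynomial time.

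## Appendix

### Proof of Proposition 3

Fix $i$ and a set $S$ of size $\ell$ with $\rho_\ell=s_\ell$, and write $\lambda=\lambda_\ell$. In $(\mathcal H,\|\cdot\|_\lambda)$, the orthogonal complement of $\{h:h|_S=0\}$ has dimension at most $\ell$. Let $(e_j)$ be an orthonormal basis of it, and put $F_{tj}=e_j(z_t)$.

The minimal interpolant of $\xi_\lambda^{(i)}|_S$ is the projection of $\xi_\lambda^{(i)}$ onto this complement. By (3),

$$
\|\xi_\lambda^{(i)}\|_{S,\lambda}^2=\sum_j\langle\xi_\lambda^{(i)},e_j\rangle_\lambda^2=(v^{(i)})^\top FF^\top v^{(i)} .
$$

Since $\|h\|_D\le\|h\|_\lambda$, we have $F^\top F\preceq I$. Thus $FF^\top\preceq I$ and $\operatorname{tr}FF^\top\le\ell$. By Proposition 1, the claimed bound fails for this pair $(S,i)$ with probability at most $(2|Z|)^{-\ell}\delta/(2n)$. There are at most $|Z|^\ell$ sets of size $\ell$, so these probabilities sum to at most $\delta/2$.

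For all remaining $\ell$, we have $\rho_\ell=\rho_\infty$ and $\lambda_\ell=\lambda_\infty$. With $\lambda=\lambda_\infty$, (3) gives, for every $S$,

$$
\|\xi_\lambda^{(i)}\|_{S,\lambda}^2\le\|\xi_\lambda^{(i)}\|_\lambda^2=(v^{(i)})^\top G(G+\lambda I)^{-1}v^{(i)} .
$$

By Proposition 1 and (6), the right side exceeds $R^2\rho_\infty^2$ for some $i$ with probability at most $\delta/2$. ∎

### Lemmas for Corollary 1 and Theorem 2

**Lemma 2.** Let $\psi=\mathfrak p_1\,\mathcal U^{\le K}\mathfrak p_2$ with $K\le\infty$, where the regions $r_1,r_2\subseteq X$ are open in $\mathbb R^n$. If $\eta_j\to0$ and $g_j\in\mathcal B(2B,\eta_j)$, then a subsequence of $(g_j)$ converges uniformly to some $g\in\mathcal B(2B,0)$.

*Proof.* The ball $\mathcal F(2B)$ is weakly compact and equicontinuous, so we may assume $g_j\to g\in\mathcal F(2B)$ uniformly. Let $(x_k^j)_k$ be the violating $\eta_j$-trajectory of $g_j$. Let $k_j$ be the first index $k\le K$ with $x_k^j\notin r_1$, or $K$ if there is none. Because $\psi$ is violated, $x_k^j\notin r_2$ for all finite $k\le k_j$.

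Pass to a diagonal subsequence such that $k_j\to k^*\le\infty$, the action at each step $k<k^*$ is eventually constant, and $x_k^j\to x_k$ for each finite $k\le k^*$. Then $x_0\in X_0$, and $(x_k)$ follows $g$ exactly and stays in $X$ before $k^*$.

The complements of $r_1$ and $r_2$ are closed. Hence the limit avoids $r_2$ up to $k^*$, and $x_{k^*}\notin r_1$ if $k^*<K$. Any continuation of it violates $\psi$. ∎

**Lemma 3.** In Algorithm 1, no set $S$ receives more than $2.5\Gamma$ records.

*Proof.* Let $(e_j)$ be a $\kappa$-orthonormal basis of $\operatorname{span}\{\kappa(\cdot,z):z\in S\}$. The restrictions $e_j|_S$ form a basis of $V_S$, in which initially $P_S=\lambda I$. Let $F_{tj}=e_j(z_t)$, where $t$ ranges over all measurements taken so far, and let $G$ be the Gram matrix of those inputs. Bessel's inequality gives $FF^\top\preceq G$.

Each record comes from a different batch, and $\varphi(h)^2$ is at most the sum of $h(z_t)^2$ over that batch. Evaluating $N_S$ on the span of the $e_j$ therefore gives $P_S\preceq\lambda I+F^\top F$. As $\lambda\ge1$ and $\operatorname{tr}G\le M$, the determinant of $P_S$ has grown by a factor of at most

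$$
\det(I+F^\top F)=\det(I+FF^\top)\le\min\{(1+M)^{|S|},\ e^{\gamma_M}\}\le e^\Gamma .
$$

The last step uses $|S|\le K$ when the first term defines $\Gamma$. Each record contributes a factor of at least $3/2$, and $1/\log(3/2)<2.5$. ∎

**Lemma 4.** Let $\nu$ be a probability distribution on $U$, let $b\ge1$ be an integer, and let $\lambda\ge32\log(2|U|)$. Then some $z_1,\dots,z_b\in U$ satisfy (12).

*Proof.* We use the matrix Chernoff bound [29, Thm. 1.1] in the following form. If independent $p\times p$ matrices satisfy $0\preceq Y_t\preceq LI$ and $\mathbb E\sum_tY_t=I$, then $\Pr(\lambda_{\min}(\sum_tY_t)\le3/4)\le p\,e^{-1/(32L)}$.

Write $\kappa_z=\kappa(\cdot,z)$. It suffices to prove (12) on $\operatorname{span}\{\kappa_z:z\in U\}$, since functions orthogonal to this space vanish on $U$. Its dimension is at most $|U|$. On it, put

$$
T=b\sum_z\nu(z)\,\kappa_z\otimes\kappa_z+\lambda I .
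$$

Draw $z_1,\dots,z_b$ independently from $\nu$, and let $Y_t=T^{-1/2}(\kappa_{z_t}\otimes\kappa_{z_t})T^{-1/2}$. Add $\lceil\lambda\rceil$ deterministic summands equal to $\lambda T^{-1}/\lceil\lambda\rceil$. All summands have norm at most $1/\lambda$, and their expected sum is $I$. So (12) fails with probability at most $|U|e^{-\lambda/32}\le1/2$. ∎

### Proof of Proposition 5

In (a) and (b), each pair $(I_{k-1},a)$ with $1\le k\le K$ is sampled $r$ times, and $s^2=r\alpha^2/R^2$. Any $s>0$ can be arranged by the choice of $\alpha$. The rescaled sample means $\hat u_{k,a}\sim\mathcal N(u_{k,a},s^{-2})$ are independent and sufficient. We write $\bigcirc^k$ for $k$ Next operators and use $\mathrm{TV}\le\frac12\sqrt{\chi^2}$.

(a) Let $\psi=\neg\bigwedge_{k=1}^K\bigcirc^k\mathsf{hi}_k$, $f=f_0$, and $s^2=\log(|A|/(8K))$. Since $|A|\ge64K^2$ and $|Z|=16(K+1)|A|\le|A|^2$, we have $s^2\ge\frac12\log|A|\ge\frac14\log|Z|$. A bad system has an entry $u_{k,a}\ge7/8$ for every $k$. Therefore

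$$
\|g-f\|_D^2\ge\tfrac{49}{64}Ks^2R^2\ge\tfrac16R^2K\log|Z| .
$$

Now draw $u$ by placing a single $1$ in each row, uniformly and independently. Every resulting $f_u$ lies in $\mathcal B(B,0)$. The mixture $\bar P$ of their data laws and the data law $P_0$ of $f$ satisfy

$$
1+\chi^2(\bar P\,\|\,P_0)=\Big(1+\frac{e^{s^2}-1}{|A|}\Big)^K\le e^{1/8}.
$$

Their total variation distance is below $0.19$. A sound verifier thus certifies $f$ with probability at most $1/8+0.19<1/2$.

(b) Let $|A|=1$ and $Ks^2=267$. Take a list $\mathcal C$ of $J=\lceil e^{K/16}\rceil$ words in $\{0,1\}^K$, chosen below. Declare a trace violating if it has $\mathsf{lo}_k$ or $\mathsf{hi}_k$ at each position $k=1,\dots,K$, and the resulting binary word differs from every word of $\mathcal C$ in more than $K/4$ places. This is a Boolean combination of Next formulas. The family is $\{f_c:c\in\mathcal C\}$.

The verifier for $f_c$ certifies if $\sum_k(2c_k-1)(\hat u_k-c_k)\ge0$. This statistic is Gaussian with variance $K/s^2$, and it has mean zero under $f_c$. Under a bad system, each position where the violating word agrees with $c$ contributes at most $1/8$ to the mean, and each other position at most $-7/8$. The mean is then at most $-K/8$, so the probability of certifying is at most $e^{-Ks^2/128}<1/8$.

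Now repeat the inputs $m=\lfloor K/10^4\rfloor$ times, so that $ms^2\le1/32$. Let $P_u$ be the data density under $f_u$. Let $\bar P$ be its average over $\{0,1\}^K$ and $P_{\mathcal C}$ its average over $\mathcal C$. If the words of $\mathcal C$ are independent and uniform, then

$$
\mathbb E\,\chi^2(P_{\mathcal C}\,\|\,\bar P)\le\frac1J\,\mathbb E_u\!\int\frac{P_u^2}{\bar P}\le\frac1J\max_{u,u'}\int\frac{P_u^2}{P_{u'}}=\frac{e^{Kms^2}}J\le e^{-K/32}.
$$

The second inequality follows from the convexity of $t\mapsto1/t$. Fix a list $\mathcal C$ that meets this bound.

By Hoeffding's inequality, a uniform word is within $K/4$ places of some word of $\mathcal C$ with probability at most $Je^{-K/8}\le2e^{-K/16}$. For every other word $u$, we have $f_u\in\mathcal B(B,0)$. Under $P_{\mathcal C}$, a sound verifier therefore certifies with probability at most

$$
\tfrac18+2e^{-K/16}+\tfrac12e^{-K/64}<\tfrac12 .
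$$

The same bound holds for at least one $f_c$.

(c) Let $|A|=1$, $\alpha\le R$, and $\psi$ be as in (a). Let $f^j=f_u$, where $u$ is $0$ at position $j$ and $1$ elsewhere. The verifier for $f^j$ samples $I_{j-1}$ exactly $N=\lceil6R^2/\alpha^2\rceil\le7R^2/\alpha^2$ times and certifies if $\hat u_j\le0$. It certifies $f^j$ with probability $1/2$. A bad system has $u_j\ge7/8$, so it is certified with probability at most $e^{-3\cdot49/64}<1/8$.

Consider a sound verifier with budget $M$. The system $f_{\mathbf 1}$ is bad. Under it, some $I_{j-1}$ is sampled at most $M/K$ times in expectation. The divergence of the data law of $f_{\mathbf 1}$ from that of $f^j$ is then at most $M\alpha^2/(2KR^2)$. If $f^j$ is certified with probability at least $1/2$, Pinsker's inequality gives

$$
\frac38\le\sqrt{\frac{M\alpha^2}{4KR^2}},\qquad\text{hence}\qquad M\ge\frac{9KR^2}{16\alpha^2}\ge\frac{KN}{13}. \qquad ∎
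$$
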